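# What Transitivity Buys: Cube-Root Regret for Contextual Bandits via Preference-Based Active Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the learner sees no rewards but may ask an expert for a noisy comparison of the two actions it plays. Sekhari, Sridharan, Sun and Wu (2023) assume transitive preferences and obtain the better of a $\sqrt T$ regret bound and a logarithmic one. They use transitivity only to ensure that a best action exists. We ask how much more it is worth.

Suppose each context is a menu drawn from an arbitrary unknown distribution over subsets of $n$ items, and the expert ranks the items consistently. For bounded menus, a constant gap and $T\ge n$, we show that the minimax regret is $\widetilde\Theta(\min\{n^{2/3}T^{1/3},n^2\})$. The best previous bound was $\widetilde O(\min\{\sqrt{nT},n^2\})$. The reason is an inverse-square law: $Q$ queries buy an error rate of about $(n/Q)^2$, rather than $n/Q$. The improvement disappears if the menus are adversarial, or if the expert may depart from a ranking on $n$ pairs. The main tool is a container lemma for total orders.

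## 1 Introduction

Comparisons are a convenient form of human feedback, but each one takes an expert's time. A learner should therefore act well while asking rarely. Sekhari et al. (2023) formalized this goal for contextual bandits. Their algorithm, AURORA, has a "best-of-both-worlds" guarantee: its regret is at most the smaller of a $\sqrt T$ term and a term governed by the gap and the eluder dimension.

Their model assumes transitive preferences. Transitivity is what makes sorting cheap, so it might be expected to save queries here too. The simplest test is a catalogue of $n$ items, of which a few are available in each round.

The standard complexity measures predict no saving. Suppose every menu consists of one "low" and one "high" item. Any single low–high pair can be reversed without changing another such pair. Thus the answers on all other pairs need not determine the last one, and the eluder dimension is of order $n^2$.

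We show that transitivity nevertheless changes the rate of learning. Our contributions are the following.

- For i.i.d. menus of size at most $A$ and gap $\Delta$, we give an algorithm named CORONA (*COntainers for Rankings via ONline Active queries*). Its queries and its suboptimal rounds both number $\widetilde O((An^2T/\Delta^4)^{1/3})$. It asks at most one question per round and does not need any pair to recur.
- For bounded $A$, we prove lower bounds that match in $n$, $T$ and $\Delta$, along the whole trade-off between queries and mistakes.
- We show that both transitivity and random menus are needed. Without either, the best-of-both-worlds rate is optimal, although the eluder dimension and the log-cardinality of the class keep the same order.

To our knowledge, this intermediate regime has not been identified before.

### 1.1 Related works

**Contextual and sleeping dueling bandits.** For a finite class $\mathcal F$ and adversarial contexts, Saha and Krishnamurthy (2022) and Sekhari et al. (2023) obtain regret $\widetilde O(\sqrt{AT\log|\mathcal F|})$. Saha and Gaillard (2021) introduced dueling bandits with a total order and adversarial menus. They prove regret $O(\min\{nT^{2/3},n^2\log T/\Delta\})$ and show that the second term is asymptotically tight. We use their preference model, with random menus and counted queries.

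**Active learning.** For rankings and constant noise, the general bounds of Hanneke and Yang (2015) place the label complexity of error $\epsilon\ge n^{-2}$ between $n+1/\epsilon$ and $\min\{n/\epsilon,n^2\}$, up to logarithms. Our subroutine needs $\widetilde O(n/\sqrt\epsilon)$ labels. Braverman and Mossel (2008) and Ailon (2012) study ranking when every pair can be compared. Deciding part of the domain and recursing on the rest is a standard scheme, used for comparison queries by Kane et al. (2017).

**Generalized sorting.** In this problem only the edges of a given graph can be compared, answers are exact, and consecutive items are promised to be adjacent. Behnezhad and Ferrante (2026) used four-cycles to sort with $\widetilde O(n^{4/3})$ queries, and Daliri and Mackey (2026) reached $O(n\log n)$. Our subroutine, combined with Lu et al. (2021), also gives the exponent $4/3$, and we claim nothing new for sorting. Our setting has no adjacency promise, and Theorem 2 rules out near-linear query complexity in it.

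**Containers.** Each level of our rounding procedure adapts the graph container algorithm of Kleitman and Winston (1982). We apply it along a binary tree of ranks and make it tolerate incorrect arcs.

## 2 Preliminaries

There are $n\ge4$ items, and $2\le A\le n$. In round $t$ the learner sees a menu $x_t\subseteq[n]$ with $2\le|x_t|\le A$. It plays $a_t,b_t\in x_t$ and chooses $Z_t\in\{0,1\}$. If $Z_t=1$, it receives a fresh answer $y_t\in\{-1,1\}$ with mean $f^\star(a_t,b_t)$, where $f^\star(a,b)=-f^\star(b,a)$. A *ranking* is a bijection $\rho:[n]\to[n]$, with larger values better.

**Assumption 1 (Transitivity and gap).** There are an unknown ranking $\rho^\star$ and a known $\Delta>0$ such that $f^\star(a,b)\ge\Delta$ whenever $\rho^\star(a)>\rho^\star(b)$.

**Assumption 2 (Random menus).** The menus are i.i.d. from an unknown distribution.

Assumption 1 does not require $f^\star$ to be a difference of rewards. It also covers other link functions, since it constrains only the mean answer.

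Let $\pi^\star(x)$ be the best item of $x$. We measure

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f^\star(\pi^\star(x_t),a_t)+f^\star(\pi^\star(x_t),b_t)\big),\qquad \mathrm{Queries}_T=\sum_{t=1}^TZ_t .$$

Let $\mathrm{Mistakes}_T$ count the rounds in which $a_t$ or $b_t$ differs from $\pi^\star(x_t)$. Then

$$\Delta\cdot\mathrm{Mistakes}_T\le\mathrm{Regret}_T\le2\|f^\star\|_\infty\cdot\mathrm{Mistakes}_T.\tag{1}$$

**Example 1.** The class $\mathcal F_\Delta$ consists of the $n!$ functions that satisfy Assumption 1 with equality.

**Example 2.** The class $\mathcal G_\Delta$ consists of the functions obtained from one fixed member of $\mathcal F_\Delta$ by reversing at most $n$ pairs. These may violate Assumption 1.

On two-item menus, both classes satisfy the assumptions of Sekhari et al. Both have log-cardinality $\Theta(n\log n)$ and eluder dimension $\Theta(n^2)$ at scale $\Delta$.

## 3 Learning a Transitive Expert with Active Queries

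A *predictor* names a winner for each pair of items. With $m=\lceil\log_2A\rceil$, predictors $g_1,\dots,g_m$ define a *knockout policy*. At level $i$, it lists the surviving menu items by index, pairs consecutive ones, and keeps the winners under $g_i$ together with any unpaired item. The pairs at level $i$ form a matching that depends only on the menu and $g_1,\dots,g_{i-1}$.

> **Algorithm 1: CORONA**
>
> **Input:** target $\epsilon\in[A/n^2,1]$. Start with an arbitrary policy $\hat\pi$.
>
> For epochs $j=0,1,\dots$, as long as $2^{-j}\ge\epsilon$:
> 1. For $i=1,\dots,m$ in turn, obtain $g_i$ by running $\mathrm{Learn}(2^{-j})$ on the level-$i$ matchings of the incoming menus. In rounds without a query, play $a_t=b_t=\hat\pi(x_t)$.
> 2. Replace $\hat\pi$ by the knockout policy of $g_1,\dots,g_m$.
>
> Afterwards, follow $\hat\pi$ without querying.

The subroutine $\mathrm{Learn}(\epsilon)$ sees i.i.d. matchings $M_t$ of at most $A$ pairs and may query one pair from each. Its parameters are

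$$L=\lceil\log_2n\rceil+1,\qquad K=\sqrt{A/\epsilon},\qquad \kappa=\lceil12L/\Delta^2\rceil,\qquad s=2\kappa,$$

$$N=\lceil100snKL\rceil,\qquad S=\lceil16L^2n/K\rceil,\qquad R=\lceil300L^4K^2\kappa S/\epsilon\rceil .$$

It calls two procedures defined in Appendix B.1. $\mathrm{Fit}$ returns a ranking that fits a noisy sample. $\mathrm{Round}$ replaces each rank $\rho(a)$ by an interval $[\mathrm{lo}(a),\mathrm{up}(a)]$ containing it. A pair $\{a,b\}$ is *separated* if $\mathrm{up}(a)\le\mathrm{lo}(b)$ or $\mathrm{up}(b)\le\mathrm{lo}(a)$. The intervals alone then determine how $\rho$ orders it.

> **Algorithm 2: Learn$(\epsilon)$**
>
> Let $U$, the set of undecided pairs, contain all pairs. Repeat for $6L^2$ stages:
> 1. For $R$ rounds, query a uniform pair of $M_t\cap U$ whenever this set is nonempty, making at most $N$ queries. Call the sample $D_1$. If $|D_1|<N$, wait $R$ rounds and end the stage.
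> 2. Draw independent weights $h_a,h'_a$ for $a\in[n]$, each distributed as $\min\{K,1/\xi\}$ with $\xi$ uniform on $(0,1)$. For $R$ rounds, assign each pair $a<b$ of $M_t$ the probability $h_ah'_b/(6L^2K^2)$. If these sum to at most one, query at most one pair according to them; otherwise do not query. Call the sample $D_2$.
> 3. Set $\rho_1=\mathrm{Fit}(D_1)$ and $\rho_2=\mathrm{Fit}(D_1\cup D_2)$.
> 4. Call a pair *frequent* if it occurs more than $s$ times in $D_1$. Let $G$ be the multiset of the other samples of $D_1$, directed from lower to higher $\rho_1$-rank. Set $(\mathrm{lo},\mathrm{up})=\mathrm{Round}(G,\rho_2)$.
> 5. On each frequent or separated pair of $U$, let $g$ follow $\rho_2$, and remove the pair from $U$.
>
> Complete $g$ arbitrarily and return it.

### 3.1 Theoretical Analysis

All proofs are in Appendix B. The notation $\widetilde O$ hides powers of $\log n$, and in Corollary 3 also of $\log T$.

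**Theorem 1.** *Under Assumptions 1 and 2, for every $T$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Queries}_T]=\widetilde O(B),\qquad\mathbb E[\mathrm{Mistakes}_T]=\widetilde O(B+\epsilon T),$$

*where*

$$B=\min\Big\{\Big(\frac{An^2T}{\Delta^4}\Big)^{1/3},\ \frac n{\Delta^2}\sqrt{\frac A\epsilon}\Big\}.$$

With $\epsilon=A/n^2$, both bounds are $\widetilde O((An^2T/\Delta^4)^{1/3})$ for all $T\le n^4/(A\Delta^2)$. Beyond that horizon, it suffices to learn each pair separately.

**Intuition of proofs.** Take $A=2$ and exact answers. There are $e^{\widetilde O(n)}$ rankings, so a union bound shows that a ranking consistent with $nK$ samples has error about $1/K$. Rounding still decides half of the distribution, but given the first sample it has only $e^{\widetilde O(n/K)}$ possible outputs. The same union bound, applied to the second sample, now gives error about $1/K^2$ on the decided half.

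Noise causes a separate difficulty. A uniform second sample would contain only about $n/K$ wrongly decided pairs, and if these were scattered they would look like noise. The heavy-tailed weights ensure that any substantial set of errors is sampled many times within a small set of items. There are few ways to order a small set, so these errors can be detected.

**Lower bounds.** The next result shows that the inverse-square law is tight and needs both assumptions.

**Theorem 2.** *Let $\Delta\le1/2$ and let $1\le k\le n/2$ be an integer. In each setting below there is a distribution over instances with two-item menus with the following property. Every algorithm that makes at most $nk/(64\Delta^2)$ queries with $a_t\ne b_t$ in expectation has expected mistakes at least:*

1. *$T/(4k^2)$, for $f^\star\in\mathcal F_\Delta$ and i.i.d. menus;*
2. *$T/(8k)$, for $f^\star\in\mathcal F_\Delta$ and a fixed sequence of menus, provided $T\ge nk$;*
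3. *$T/(4k)$, for $f^\star\in\mathcal G_\Delta$ and i.i.d. menus.*

**Corollary 3.** *Let $\Delta\le1/2$ and $T\ge n$. For $\mathcal F_\Delta$ with i.i.d. menus of bounded size, the minimax expected regret is*

$$\widetilde\Theta\Big(\min\Big\{\Delta T,\ \Big(\frac{n^2T}\Delta\Big)^{1/3},\ \frac{n^2}\Delta\Big\}\Big).$$

*For $\mathcal F_\Delta$ with adversarial two-item menus, and for $\mathcal G_\Delta$ with i.i.d. two-item menus, it is $\widetilde\Theta(\min\{\Delta T,\sqrt{nT},n^2/\Delta\})$.*

**Comparison to AURORA.** For constant $\Delta$ and $A$, the new rate is polynomially smaller than $\min\{\sqrt{nT},n^2\}$ whenever $T=n^c$ with $1<c<4$. At $T=n^3$, it is $n^{5/3}$ instead of $n^2$. By Example 2, no bound in terms of eluder dimension and log-cardinality alone can give this rate.

Sekhari et al. suggest using a disagreement coefficient for random contexts. That measure does not reveal the improvement either. In the low–high example, rankings within distance $O(n^{-2})$ of the truth already disagree on every menu.

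## 4 Discussion and Future Work

With random menus, transitivity squares the error rate obtainable from a given number of comparisons. This creates a $T^{1/3}$ regime that neither of the two usual bounds captures.

Several questions remain. We do not know whether the factor $A^{1/3}$ is necessary. CORONA needs a lower bound on the gap, which AURORA does not. Our mistake and query bounds are tight in $\Delta$, but we obtain tight regret in $\Delta$ only when all gaps have the same order. Finally, $\mathrm{Fit}$ uses exhaustive search. With exact answers a topological sort can replace it, and the algorithm then runs in polynomial time. An efficient version for noisy answers is open.

## Appendix A: Preliminaries

We use Hoeffding's and Pinsker's inequalities, and two Chernoff bounds. If $Z$ is a sum of independent $[0,1]$-valued variables, then

$$\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8},\qquad\Pr(Z\ge z)\le e^{2\mathbb EZ-z}.\tag{2}$$

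Write $H_k=\sum_{i\le k}1/i$, with $H_0=0$. The parameters satisfy $H_n\le1+\ln n\le L$, $\ 3\le L\le n$, $\ 1\le K\le n$ and $\epsilon\ge n^{-2}$.

## Appendix B: Missing Proofs

### B.1 Supporting Lemmas

A multiset of pairs is *$r$-sparse* if, for every $X\subseteq[n]$, at most $r|X|$ of its members lie inside $X$.

Given a sample $D$, an ordering $\sigma$ of a set $X$ *refutes* a ranking $\rho$ if the two disagree on more than $\kappa|X|$ samples inside $X$, and at least half of the answers on those samples side with $\sigma$. The procedure $\mathrm{Fit}(D)$ returns an unrefuted ranking, or an arbitrary ranking if there is none.

**Lemma 1.** *Suppose the pairs of $D$ are chosen without looking at its answers. With probability $1-O(n^{-2})$, the samples misordered by $\mathrm{Fit}(D)$ are $\kappa$-sparse.*

*Proof.* Condition on the pairs. Consider an ordering $\sigma$ of a $k$-set that disagrees with $\rho^\star$ on more than $\kappa k$ samples. By Hoeffding's inequality, at least half of these answers side with $\sigma$ with probability at most $e^{-\kappa k\Delta^2/2}\le n^{-6k}$. There are at most $n^k$ ordered $k$-sets. So with probability $1-O(n^{-2})$, a strict majority sides with $\rho^\star$ in every such case.

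On this event $\rho^\star$ is unrefuted. Moreover, any ranking that misorders more than $\kappa|X|$ samples inside some $X$ is refuted by $\rho^\star|_X$. ∎

The next lemma is the main step. Let $G$ be a multiset of arcs, each of multiplicity at most $s$. A ranking $\rho$ *reverses* $a\to b$ if $\rho(a)>\rho(b)$. It is *compatible* with $G$ if the reversed arcs are $s$-sparse.

**Lemma 2 (Containers for rankings).** *There is a deterministic polynomial-time procedure $\mathrm{Round}(G,\rho)$ returning $\mathrm{lo},\mathrm{up}:[n]\to[2^L]$ such that:*

1. *$\mathrm{lo}\le\rho\le\mathrm{up}$;*
2. *if $\rho$ is compatible, all but $10snKL$ arcs $a\to b$ of $G$ have $\mathrm{up}(a)\le\mathrm{lo}(b)$;*
3. *for fixed $G$, the compatible rankings produce at most $\exp(2L^2n/K)$ different outputs.*

*Proof.* Give each item an upper and a lower token. All tokens descend the binary tree of dyadic subintervals of $[2^L]$ from the root, one level at a time. Their final leaves define $\mathrm{up}$ and $\mathrm{lo}$. We maintain that $\rho(a)\le\max I$ when the upper token of $a$ is at $I$, and that $\rho(b)\ge\min I$ when the lower token of $b$ is at $I$.

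Call a token *high* if its item's rank exceeds the maximum of the left child of its node, and *low* otherwise. The invariant allows any upper token to go right, and a low one to go left. It allows any lower token to go left, and a high one to go right.

The tail of an arc $a\to b$ is the upper token of $a$, and its head is the lower token of $b$. The arc is *active* at a level if these tokens start the level at the same node.

*One level.* Declare every lower token *open*, with a counter equal to zero. Process the upper tokens $a=1,\dots,n$ in order. Let $G_a$ be the multiset of active arcs from $a$ to currently open tokens.

- (i) If $|G_a|<5sK$, send $a$ right.
- (ii) Otherwise, if $a$ is low, send it left.
- (iii) Otherwise, send $a$ right. For each arc of $G_a$, add one to the counter of its head. Then close every high lower token whose counter is at least $2s$.

Finally, send closed lower tokens right and open ones left. Every move is allowed, which proves claim 1.

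*Few tokens are exceptional.* Suppose $\rho$ is compatible. Let $F$ be the set of items handled by (iii). Let $F'$ be the set of items whose lower token is low and whose counter reached $2s$. Let $c$ be the sum of the counters on $F'$.

Each arc counted in $c$ has a high tail and a low head at the same node, so it is reversed. It also lies inside $F\cup F'$. Hence

$$2s|F'|\le c\le s(|F|+|F'|).$$

It follows that $|F'|\le|F|$ and $c\le2s|F|$.

Every counter outside $F'$ stays below $3s$, because one step adds at most $s$ and the token is closed on reaching $2s$. Therefore

$$5sK|F|\le\sum_{a\in F}|G_a|\le3sn+2s|F|.$$

Since $5K-2\ge3K$, this gives $|F'|\le|F|\le n/K$ and $\sum_{a\in F}|G_a|\le5sn$.

*Claim 2.* Call an active arc *lost* if its tail goes right and its head goes left. Its head was then open throughout the level, so the arc belongs to $G_a$ for some $a$ handled by (i) or (iii). Thus at most $5sKn+5sn\le10snK$ arcs are lost per level. An arc that is never lost either has both tokens reach the same leaf, or at some level has its tail go left and its head go right from a common node. In both cases $\mathrm{up}(a)\le\mathrm{lo}(b)$.

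*Claim 3.* Given $G$ and the token positions, a level can be replayed from $F$ and $F'$ without knowing $\rho$. An upper token with $|G_a|\ge5sK$ is high exactly when $a\in F$. A lower token with counter at least $2s$ is high exactly when its item is outside $F'$. There are at most $(n+1)^{2n/K}\le e^{2Ln/K}$ choices of $(F,F')$ at each of the $L$ levels. ∎

The next two lemmas analyze the weights in step 2.

**Lemma 3.** *Fix $w\in[0,\infty)^n$. With probability at least $1-e^{-S/4}$, some set $X$ with $|X|\le S$ satisfies $\sum_{a\in X}h_aw_a\ge\|w\|_1/(2L)$.*

*Proof.* Relabel so that $w_1\ge\dots\ge w_n$. Since $H_n\le L$, some $k$ has $kw_k\ge\|w\|_1/L$. If $k\le2S$, take the first $\min\{k,S\}$ items and use $h_a\ge1$.

Otherwise put $z=k/(2S)$, which lies in $(1,K]$. Then $\Pr(h_a\ge z)=1/z$, so in expectation $2S$ of the first $k$ items have $h_a\ge z$. By (2), at least $S$ do with probability at least $1-e^{-S/4}$. Any $S$ of them contribute at least $Szw_k=kw_k/2$. ∎

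For a pair $e$, write $\mu(e)=\Pr(e\in M)$, where $M$ is a fresh matching. For a set of pairs, write $\mu(W)=\sum_{e\in W}\mu(e)$.

**Lemma 4.** *Let $\mathcal W$ be a family of at most $\exp(2L^2n/K)$ sets of pairs, fixed before step 2. With probability $1-O(n^{-2})$, for every $W\in\mathcal W$ with $\mu(W)\ge\epsilon$, the samples of $D_2$ in $W$ are not $\kappa$-sparse. Moreover, $\mathbb E|D_2|\le\epsilon R$.*

*Proof.* Write pairs as $(a,b)$ with $a<b$, and let $\lambda(M)=\sum_{(a,b)\in M}h_ah'_b/K^2$. For a fixed matching, the terms are independent and lie in $[0,1]$. Since $\mathbb Eh_a=1+\ln K\le L$, we have $\mathbb E\lambda(M)\le AL^2/K^2=\epsilon L^2$. This gives the bound on $\mathbb E|D_2|$.

Let $\eta=\Pr_M(\lambda(M)>6L^2)$ be the probability, given the weights, that a round is skipped. By (2), $\mathbb E\eta\le e^{-4L^2}\le n^{-12}$. By Markov's inequality, with probability at least $1-8n^{-5}$,

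$$n\eta\le\frac\epsilon{8L^2K^2}.\tag{3}$$

Fix $W$ with $\mu(W)\ge\epsilon$. Apply Lemma 3 to $w_a=\sum_{b:(a,b)\in W}\mu(a,b)$ to obtain $X$. Conditional on $h$, apply it again, with the weights $h'$ and the vector $w'_b=\sum_{a\in X:(a,b)\in W}h_a\mu(a,b)$, to obtain $Y$. With probability at least $1-2e^{-S/4}$, we get $|X|,|Y|\le S$ and

$$\sum_{(a,b)\in W\cap(X\times Y)}\mu(a,b)\,h_ah'_b\ge\frac\epsilon{4L^2}.$$

Suppose (3) also holds. Since $\lambda(M)\le n$ always, each round queries a pair of $W\cap(X\times Y)$ with probability at least

$$\frac1{6L^2}\Big(\frac\epsilon{4L^2K^2}-n\eta\Big)\ge\frac\epsilon{48L^4K^2}.$$

Given the weights, the rounds are independent, and the expected number of such queries is at least $6\kappa S$. By (2), their number exceeds $2\kappa S\ge\kappa|X\cup Y|$ except with probability $e^{-S/4}$.

Event (3) does not depend on $W$. The total failure probability is therefore at most

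$$8n^{-5}+3|\mathcal W|e^{-S/4}\le8n^{-5}+3e^{-2L^2}=O(n^{-2}).\qquad∎$$

Let $\mathrm{err}(g)$ be the probability that $g$ is wrong on some pair of a fresh matching.

**Lemma 5.** *For $\epsilon\in[A/n^2,1]$, $\mathrm{Learn}(\epsilon)$ runs for exactly*

$$\tau(\epsilon)=12L^2R=\Theta\big(L^9n\sqrt A\,\Delta^{-2}\epsilon^{-3/2}\big)$$

*rounds. It makes at most $\epsilon\tau(\epsilon)$ queries in expectation, and $\mathbb E[\mathrm{err}(g)]=O(L^2\epsilon)$.*

*Proof.* The parameters satisfy $2N\le\epsilon R$. With Lemma 4, this shows that each stage uses $2R$ rounds and at most $2\epsilon R$ expected queries.

Condition on the history before a stage, and let $q(U)=\Pr(M\cap U\ne\emptyset)$. If $q(U)\ge\epsilon$, then by (2), step 1 collects $N$ samples except with probability $e^{-N/4}$. Conditional on collecting them, the samples are i.i.d. from the law $\nu$ of a uniform pair of $M\cap U$, given that this set is nonempty.

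Consider a stage that collects $N$ samples. Its pairs are chosen without looking at its answers, so Lemma 1 applies to both calls of $\mathrm{Fit}$. We work on the event that both conclusions hold. Every arc of $G$ reversed by $\rho_2$ is misordered by $\rho_1$ or by $\rho_2$. Hence $\rho_2$ is compatible with $G$.

*The stage adds little error.* A pair misordered by $\rho_2$ occurs at most $2\kappa=s$ times, so all frequent pairs are decided correctly.

For separated pairs, note that $D_1$ and its answers fix $G$ before step 2. For each output of $\mathrm{Round}(G,\cdot)$ on a compatible ranking, form the set of pairs that it separates in the wrong direction. By Lemma 2(3), these sets form a family to which Lemma 4 applies.

Let $W$ be the set belonging to the actual output. By Lemma 2(1), $\rho_2$ misorders every pair of $W$, so the samples of $D_2$ in $W$ are $\kappa$-sparse. Hence $\mu(W)<\epsilon$, except on an event of probability $O(n^{-2})$.

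*The stage decides half of $\nu$.* Let $C$ be the set of frequent or separated pairs. By Lemma 2(2), it contains all but $N/10$ samples of $D_1$. It is described by $(\mathrm{lo},\mathrm{up})$ and at most $N/s$ frequent pairs. It therefore belongs to a fixed family of size at most

$$2^{2nL}n^{2N/s}\le e^{N/10}.$$

By Hoeffding's inequality, a fixed set of $\nu$-mass below $1/2$ contains that many samples with probability at most $e^{-0.32N}$. So $\nu(C)\ge1/2$, except on an event of probability $e^{-N/5}$.

*Combining the stages.* Let $\Psi(U)=\mathbb E[H_{|M\cap U|}]$, so that $q(U)\le\Psi(U)\le Lq(U)$. For $0\le k'\le k$ and $k\ge1$, we have $H_k-H_{k'}\ge(k-k')/k$. Hence

$$\Psi(U)-\Psi(U\setminus C)\ge q(U)\,\nu(C)\ge\frac{\Psi(U)}{2L}.$$

Suppose none of the failure events occurs in any stage. Then either $q(U)$ falls below $\epsilon$ at some stage, or after the last stage $q(U)\le Le^{-3L}\le\epsilon$. Adding the errors on decided and undecided pairs gives $\mathrm{err}(g)\le(6L^2+1)\epsilon$. The failure events have total probability $O(L^2n^{-2})=O(L^2\epsilon)$. ∎

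### B.2 Proof of Theorem 1

Put $\epsilon_j=2^{-j}$ and $c=n\sqrt A/\Delta^2$. Given $g_1,\dots,g_{i-1}$, the level-$i$ matchings are i.i.d., so Lemma 5 applies to every call. A knockout policy is correct whenever all its matches are. The policy produced by epoch $j$ therefore has expected error $O(mL^2\epsilon_j)$.

Epoch $j$ has a deterministic length $T_j=m\tau(\epsilon_j)$, with

$$c\epsilon_j^{-3/2}\le T_j=\widetilde O(c\epsilon_j^{-3/2}).$$

A mistake during this epoch requires a query or an error of the previous policy. Its expected queries and mistakes are thus $\widetilde O(\epsilon_jT_j)=\widetilde O(c\epsilon_j^{-1/2})$. For $j=0$ this holds trivially.

These bounds grow geometrically, so their sum is dominated by the last epoch $j$ begun by time $T$. Since $\epsilon_j\ge\epsilon$, the sum is $\widetilde O(c/\sqrt\epsilon)$.

If $j\ge1$, then $T_{j-1}\le T$, which gives $c\epsilon_j^{-1/2}\le\sqrt2\,(c^2T)^{1/3}$. If $j=0$, the cost is at most $\min\{T,\widetilde O(c)\}=\widetilde O((c^2T)^{1/3})$. In both cases the epochs cost $\widetilde O(B)$.

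The final epoch of the algorithm has $\epsilon_j<2\epsilon$. Any later rounds contribute no queries and $\widetilde O(\epsilon T)$ expected mistakes. ∎

### B.3 Proof of Theorem 2

Each construction has $p$ gadgets with $r$ designated pairs apiece. All designated pairs are distinct, and $pr\ge nk/4$. Each is offered as a menu $\ell$ times in expectation.

Independently, each gadget is in state $0$ with probability $1/2$, and in state $e$ with probability $1/(2r)$ for each of its pairs $e$. Changing its state from $0$ to $e$ reverses the pair $e$. It changes no other pair that can be offered up to the last round in which $e$ can be offered.

**A common bound.** Fix $e$. Let $P_0$ and $P_e$ be the laws of the interaction up to that round, conditional on the two states. Let $Q_e$ count the queries comparing the two items of $e$, and let $V_e$ count the mistakes on menu $e$. Conditioning on the other gadgets and using the chain rule gives

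$$\mathrm{KL}(P_0,P_e)\le\mathbb E_0[Q_e]\cdot\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2\,\mathbb E_0[Q_e].$$

Every play on menu $e$ is a mistake in at least one of the two states, and each menu is independent of the past. Applying Pinsker's inequality in each round and summing,

$$\mathbb E_0[V_e]+\mathbb E_e[V_e]\ge\ell\Big(1-\sqrt{2\Delta^2\,\mathbb E_0[Q_e]}\Big).$$

Under the prior, $\mathbb E[Q_e]\ge\mathbb E_0[Q_e]/2$ and $\mathbb E[V_e]\ge(\mathbb E_0[V_e]+\mathbb E_e[V_e])/(2r)$. The query budget is at most $pr/(16\Delta^2)$, so the average of $\mathbb E_0[Q_e]$ over all designated pairs is at most $1/(8\Delta^2)$. Jensen's inequality now gives

$$\mathbb E[\mathrm{Mistakes}_T]\ge pr\cdot\frac\ell{2r}\cdot\frac12=\frac{p\ell}4.$$

**Proof of the first claim.** Take $p=\lfloor n/(2k)\rfloor$ disjoint blocks, each with $k$ low and $k$ high items. Designate the $r=k^2$ low–high pairs in each block, and draw menus uniformly from all designated pairs.

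In state $0$, the low items of a block lie below its high items. In state $(a,b)$, the increasing order is: the other low items, then the high item $b$, then the low item $a$, then the other high items. This reverses only one designated pair. Here $\ell=T/(pk^2)$, so the bound is $T/(4k^2)$.

**Proof of the second claim.** We use a threshold sweep, as in apple tasting (Helmbold et al., 2000). Take reference items $z_1,\dots,z_k$ in increasing order, and $p=\lfloor n/2\rfloor$ further items $v$, one per gadget.

For each $v$, offer $\{v,z_1\},\dots,\{v,z_k\}$ in this order, each for $\ell=\lfloor T/(pk)\rfloor$ consecutive rounds. Fill any remaining rounds with an undesignated pair. In state $0$, item $v$ lies above all the references. In state $\{v,z_i\}$, it lies above exactly $z_1,\dots,z_{i-1}$. Since $\ell\ge T/(2pk)$, the bound is at least $T/(8k)$.

**Proof of the third claim.** Use the same pairs, drawn uniformly. Label the items so that the all-zero state is the fixed ranking of Example 2. Let state $\{v,z_i\}$ reverse that pair alone. Every resulting function lies in $\mathcal G_\Delta$. Here $\ell=T/(pk)$, so the bound is $T/(4k)$. ∎

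### B.4 Proof of Corollary 3

On both classes, regret lies between $\Delta$ and $2\Delta$ times the number of mistakes, as in (1).

**Lower bounds.** A query with $a_t\ne b_t$ is itself a mistake. By Theorem 2(1), for every $k$, every algorithm therefore makes at least

$$\min\Big\{\frac{nk}{64\Delta^2},\ \frac T{4k^2}\Big\}$$

expected mistakes on some instance. Take $k=\lfloor(\Delta^2T/n)^{1/3}\rfloor$, clipped to $[1,\lfloor n/2\rfloor]$. For the other two settings, use parts 2 and 3 with $k=\lfloor(\Delta^2T/n)^{1/2}\rfloor$, clipped in the same way. This choice satisfies $T\ge nk$.

**Upper bounds.** The bound $2\Delta T$ is trivial.

For the bound $\widetilde O(n^2/\Delta)$, query an available pair whenever it has been queried fewer than $\lceil2\ln(n^2T)/\Delta^2\rceil$ times. If there is no such pair, play the best item according to the majority answers. By Hoeffding's inequality, all completed majorities are correct with probability at least $1-1/T$. This gives $\widetilde O(n^2/\Delta^2)$ expected mistakes in all three settings.

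The cube-root term is smaller than $n^2/\Delta$ only when $T\le n^4/\Delta^2$. In that range, for bounded $A$, it follows from Theorem 1 with $\epsilon=A/n^2$.

Finally, the $\widetilde O(\sqrt{nT})$ term is the bound $\widetilde O(\sqrt{AT\log|\mathcal F|})$ of Sekhari et al. (2023, Theorem 1), applied with $A=2$ to $\mathcal F_\Delta$ or $\mathcal G_\Delta$. Choosing the best of these algorithms for the given $n$, $T$ and $\Delta$ completes the proof. ∎
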